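# A Direct Proof Of The Causal Marginal Bounds On Probabilities Of Causation

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilities of Causation measure how often a treatment is responsible for an individual's outcome, and a randomised trial usually only confines them to an interval. Sani, Mastakouri and Janzing showed that a second trial, of a *different* treatment, can shorten this interval when the outcome is certain in one of its arms. They derived their bounds by running the simplex algorithm symbolically. Here we give a proof with no optimisation. An arm with a certain outcome forces a known amount of probability onto a constant response function. Conversely, subtracting that amount leaves a model for the other arm. These two steps give the bounds, their sharpness and the criterion for compatibility of the two trials, in all degenerate cases at once. We also extend the argument to a second treatment with any finite number of arms and arbitrary outcome probabilities.

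## 1 Introduction

Courts, clinicians and regulators often need to know whether an outcome occurred because of a treatment. The Probabilities of Causation [8] make this question quantitative. They involve two potential outcomes of the same individual, only one of which is observed, so without further assumptions the data generally yield only bounds.

Tian and Pearl [11] found sharp bounds for a single binary treatment. Kuroki and Cai [7] and Dawid, Musio and Murtas [3] narrowed them by stratifying on a covariate that is recorded together with the treatment and the outcome. In the causal marginal problem of Gresele et al. [4] there is no such joint record: two independent treatments $X$ and $Y$ act on an outcome $Z$, and only $\mathbb P(X,Z)$ and $\mathbb P(Y,Z)$ are known. The main theorem of Sani, Mastakouri and Janzing [10, Theorem 2] bounds the Probability of Necessity and Sufficiency (PNS) in this setting, provided that some value of $Y$ determines $Z$. Their proof solves a linear program, so it also shows that the bounds are attained. It rests on a compatibility theorem [10, Theorem 1].

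We prove both theorems, including attainment, from the definitions. The only lemma says that a model for $X\to Z$ fits the second trial exactly when it puts enough weight on the two constant response functions. The four inequalities of the main theorem are then four lower bounds, one on the weight of each response function.

Three earlier arguments are close to ours. Gresele et al. [4, Section 3.3] work out a family of examples with $X$ independent of $Z$. The observation that a vanishing conditional probability eliminates most response functions is theirs, and the necessity half of our lemma is a form of it. Sani, Mastakouri and Janzing [10] start from the same observation, and continue with row reduction, simplex tableaux and a case analysis of the pivots. Sani and Mastakouri [9] later removed the degeneracy assumption by optimising the stratified bounds of [3] over all compatible joint distributions. The bounds below are therefore due to [10] and [9]. Our contribution is the proof, and chiefly its converse half, which replaces these computations by one subtraction.

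Section 2 fixes notation, and Section 3 describes the causal marginal problem in terms of random functions. Section 4 states the lemma and the two theorems. Section 5 treats arbitrary conditionals, and Section 6 compares the proofs. The Appendix contains the proofs in full.

## 2 Preliminaries

The variables $X$ and $Z$ take values in $\{0,1\}$, and so does $Y$ until Section 5. We are given distributions $\mathbb P(X,Z)$ and $\mathbb P(Y,Z)$. As in [10], every value of $X$ and of $Y$ has positive probability. We call the event $Y=y$ an *arm* of the second trial, and write

$$
p_{zx}=\mathbb P(Z=z\mid X=x),\qquad p'_{zy}=\mathbb P(Z=z\mid Y=y),\qquad w_y=\mathbb P(Y=y).
$$

We assume throughout that the two distributions give the same $\mathbb P(Z)$. Otherwise no model produces both, and there is nothing to bound.

We use the response function form of a Structural Causal Model (SCM) [1]. An SCM for $X\to Z$ sets $Z=F(X)$, where $F$ is a random function independent of $X$. The possible values of $F$ are the constants $\mathbf 0$ and $\mathbf 1$, the identity $\mathbf{ID}$ and the negation $\mathbf{NOT}$. Their probabilities, in this order, form a vector $\mathbf a=(a_0,a_1,a_2,a_3)$. We write $\delta_z$ for the point mass on the constant function with value $z$. The potential outcomes are $Z_x=F(x)$, so

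$$
PNS=\mathbb P(Z_1=1,\,Z_0=0)=a_2 .
$$

The Probability of Necessity and the Probability of Sufficiency, when defined, equal $a_2/p_{11}$ and $a_2/p_{00}$. Sharp bounds on PNS therefore give sharp bounds on both.

## 3 Response Functions And Causal Marginals

### 3.1 Joint And Marginal Models

A *joint SCM* sets $Z=h(X,Y)$, where $h$ is a random function, $X$ and $Y$ have their given distributions, and $X,Y,h$ are mutually independent. It is specified by the law $\mathbf c$ of $h$. Absorbing $Y$ into the noise gives an SCM for $X\to Z$ with response function

$$
F=h(\cdot,Y).
$$

As in [4, 10], the law of this $F$ is denoted by $\mathbf{Ac}$.

**Definition 1 (attainable models).** Let $\mathcal C$ be the set of laws $\mathbf c$ whose joint SCM reproduces both $\mathbb P(X,Z)$ and $\mathbb P(Y,Z)$. The two distributions are *compatible* if $\mathcal C\neq\emptyset$. A *marginal SCM* is a probability vector $\mathbf a$ that reproduces $\mathbb P(X,Z)$. It is *attainable* if $\mathbf a=\mathbf{Ac}$ for some $\mathbf c\in\mathcal C$.

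This $\mathcal C$ is the polytope of [4, 10]. Their counterfactual consistency constraints say precisely that the law of $h(\cdot,Y)$ reproduces $\mathbb P(Z\mid X)$ and that the law of $h(X,\cdot)$ reproduces $\mathbb P(Z\mid Y)$.

### 3.2 Parameterising By PNS

A probability vector $\mathbf a$ reproduces $\mathbb P(X,Z)$ exactly when $a_0+a_2=p_{00}$, $a_1+a_2=p_{11}$ and $a_1+a_3=p_{10}$. Put $t=a_2=PNS$. The marginal SCMs are then the non-negative vectors of the form

$$
\mathbf a=\bigl(\,p_{00}-t,\ \ p_{11}-t,\ \ t,\ \ t-(p_{11}-p_{10})\,\bigr). \tag{1}
$$

These entries sum to one for every $t$. The parameter used in [4, 10] is $\lambda_X=a_0$, and $\lambda_X^{\max}$ denotes $\min\{p_{00},p_{01}\}$.

## 4 Sharp Bounds On Probabilities Of Causation

**Definition 2 (degenerate conditionals [10]).** The distribution $\mathbb P(Y,Z)$ has *degenerate conditionals* if $p'_{z^*y^*}=1$ for some pair $(y^*,z^*)$.

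The four choices of the pair are the four cases of [10], and both arms are allowed to be degenerate. Following [10], we let $\mathbb D_z$ be the total probability of the arms in which the outcome $z$ never occurs:

$$
\mathbb D_z=\sum_y w_y\,\mathbb I(p'_{zy}=0),\qquad z\in\{0,1\}.
$$

**Lemma 1 (weight on the constant functions).** *Suppose $p'_{z^*y^*}=1$. For a marginal SCM $\mathbf a$, the following are equivalent:*

1. *$\mathbf a$ is attainable;*
2. *$a_0\ge\mathbb D_1$ and $a_1\ge\mathbb D_0$;*
3. *$a_{z^*}\ge w_{y^*}$.*

Both theorems of [10] follow by inserting (1) into the lemma. We begin with compatibility.

**Theorem 1.** *Suppose $p'_{z^*y^*}=1$. Then $\mathbb P(X,Z)$ and $\mathbb P(Y,Z)$ are compatible if and only if some $\mathbf c\in\mathcal C$ has $[\mathbf{Ac}]_0=\lambda_X^{\max}$. This happens if and only if*

$$
w_{y^*}\le\min\{p_{z^*0},\,p_{z^*1}\}. \tag{2}
$$

For $y^*=z^*=1$, the proof in [10] lists four explicit conditions. The last of them is (2), in the form $\max\{p_{00},p_{01}\}\le\mathbb P(Y=0)$, and it implies the other three. We now state the main theorem together with its sharpness.

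**Theorem 2.** *Suppose $\mathbb P(Y,Z)$ has degenerate conditionals. A real number $t$ is the PNS of some joint SCM in $\mathcal C$ if and only if*

$$
\max\{0,\ p_{11}-p_{10}\}\ \le\ t\ \le\ \min\{p_{00}-\mathbb D_1,\ p_{11}-\mathbb D_0\}. \tag{3}
$$

Lemma 1 and the two theorems are proved in Appendices A, B and C.

**Example 1 (attaining the upper bound).** Let $X$ be a fair coin, with $p_{10}=0.4$ and $p_{11}=0.6$. The first trial alone gives $0.2\le PNS\le0.6$. Suppose the second trial has $w_1=0.3$, $p'_{11}=1$ and $p'_{10}=2/7$. Then (3) gives $0.2\le PNS\le0.3$. At $t=0.3$ we have

$$
\mathbf a=(0.3,\,0.3,\,0.3,\,0.1)=0.3\,(0,1,0,0)+0.7\,\bigl(\tfrac37,0,\tfrac37,\tfrac17\bigr).
$$

The two vectors on the right are the laws of the response function in the arms $Y=1$ and $Y=0$.

## 5 Beyond Degenerate Conditionals

The same method applies when no arm is degenerate, although the subtraction needs one further step. This section is not used for Theorems 1 and 2.

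Let $Y$ take finitely many values. Put $m=\min_x\mathbb P(X=x)$, write $v^+=\max\{v,0\}$, and define

$$
\mathbb D^*_z=\sum_y w_y\Bigl(1-\frac{p'_{zy}}{m}\Bigr)^+ .
$$

**Theorem 3.** *For arbitrary conditionals $p'_{zy}$, a marginal SCM $\mathbf a$ is attainable if and only if $a_0\ge\mathbb D_1^*$ and $a_1\ge\mathbb D_0^*$. Consequently, the values of PNS over $\mathcal C$ are exactly the numbers $t$ with*

$$
\max\{0,\ p_{11}-p_{10}\}\ \le\ t\ \le\ \min\{p_{00}-\mathbb D^*_1,\ p_{11}-\mathbb D^*_0\}. \tag{4}
$$

*In particular, the two distributions are compatible if and only if this interval is non-empty.*

The inequalities (4) are those of [9, Theorems 1 and 2], where $\mathbb D_0^*$ and $\mathbb D_1^*$ appear as $\sum_i\Phi_i$ and $\sum_i\Theta_i$. Appendix D proves them directly and constructs a model for every point of the interval.

## 6 Discussion

**Comparison with the simplex proof.** The argument in [10] row reduces the constraints on $\mathbf c$ and invokes [4, Proposition 4] for a feasible starting point. It then introduces eight slack and surplus variables, passes through five tableaux, and splits into cases at the ratio test. One degenerate case is written out, and the results for the other three are stated. The present proof consists of (1) and Appendices A to C. It uses no outside result and treats the four cases together. The models it builds at the endpoints are the ones whose coordinates appear in those tableaux.

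**Comparison with stratification.** Validity of (3) also follows quickly from the stratified bounds of [3, 7], since a degenerate arm contributes nothing to PNS. That observation alone gives neither sharpness nor compatibility. The route described in [9, Sections 3 and 4.1] parameterises the unknown table $\mathbb P(Z\mid X,Y)$ and optimises a piecewise linear function of it. We instead start from the desired marginal SCM and divide its weight among the arms, so that neither the table nor the stratified bounds are needed.

**Connection to the convex order.** The construction in Appendix D is a mean-preserving spread, a standard device in the comparison of experiments [2]. The statistical question of which conditional probabilities of an event can arise from two independent variables is studied in [5, 6], and it contains the compatibility question considered here. No result of these papers is used in our proofs.

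**Conclusion.** A second trial restricts a binary SCM for $X\to Z$ only by demanding a minimum weight on each constant response function. With degenerate conditionals, the necessity of this demand is immediate, and its sufficiency follows by subtracting a point mass.

# Appendix

## A Proof Of Lemma 1

**1 ⇒ 2.** Let $\mathbf a=\mathbf{Ac}$ with $\mathbf c\in\mathcal C$, and fix $z$. If $p'_{zy}=0$, then by independence

$$
0=p'_{zy}=\sum_x\mathbb P(X=x)\,\mathbb P\bigl(h(x,y)=z\bigr).
$$

Both values of $X$ have positive probability, so $h(\cdot,y)$ is almost surely the constant $1-z$. Hence $F=h(\cdot,Y)$ equals this constant almost surely on every such arm. These arms have total probability $\mathbb D_z$, so $a_{1-z}\ge\mathbb D_z$.

**2 ⇒ 3.** The sum defining $\mathbb D_{1-z^*}$ contains the term $w_{y^*}$.

**3 ⇒ 1.** Write $w=w_{y^*}$. Since $a_{z^*}\ge w$ and $w<1$,

$$
\mathbf g=\frac{\mathbf a-w\,\delta_{z^*}}{1-w}
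$$

is a probability vector. Draw a function $G$ with law $\mathbf g$, independently of $(X,Y)$, and define a joint SCM by

$$
h(x,y^*)=z^*,\qquad h(x,1-y^*)=G(x).
$$

Then $h(\cdot,Y)$ has law $w\,\delta_{z^*}+(1-w)\mathbf g=\mathbf a$. The model therefore reproduces $\mathbb P(X,Z)$, and with it $\mathbb P(Z)$. By construction it reproduces the row $Y=y^*$ of the table $\mathbb P(Y,Z)$. The other row is $\mathbb P(Z)$ minus this row, so it is reproduced as well. Thus the model lies in $\mathcal C$ and attains $\mathbf a$. ∎

## B Proof For Theorem 1

The last two entries of (1) force $t\ge\max\{0,p_{11}-p_{10}\}$. At equality, the first two entries are

$$
a_0=\min\{p_{00},p_{01}\}=\lambda_X^{\max},\qquad a_1=\min\{p_{10},p_{11}\},
$$

so this vector is a marginal SCM. Both entries decrease with $t$, so it has the largest $a_{z^*}$ of all marginal SCMs. By condition 3 of Lemma 1, some marginal SCM is attainable if and only if this one is, and this one is attainable if and only if (2) holds. ∎

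## C Proof For Theorem 2

By condition 2 of Lemma 1, and since $\mathbb D_0,\mathbb D_1\ge0$, the vector (1) is an attainable marginal SCM if and only if

$$
p_{00}-t\ge\mathbb D_1,\qquad p_{11}-t\ge\mathbb D_0,\qquad t\ge0,\qquad t-(p_{11}-p_{10})\ge0 .
$$

These four inequalities are (3). ∎

## D Proof For Theorem 3

It suffices to prove the first assertion, since (4) then follows from (1) as in Appendix C.

**Necessity.** Take a joint SCM in $\mathcal C$. Unless $h(\cdot,y)$ is the constant $1-z$, it maps some input to $z$, and $X$ equals that input with probability at least $m$. By independence,

$$
p'_{zy}\ \ge\ m\,\bigl[1-\mathbb P\bigl(h(\cdot,y)\equiv1-z\bigr)\bigr].
$$

Hence $\mathbb P(h(\cdot,y)\equiv1-z)\ge(1-p'_{zy}/m)^+$. Averaging over $y$ gives $a_{1-z}\ge\mathbb D_z^*$.

**Sufficiency.** Put $M=1-m$, and give each response function $f$ the score $\mathbb P(f(X)=1)$. Listed in order, with a tie broken arbitrarily, the four scores are $0<m\le M<1$. Call the first two functions *low* and the last two *high*. For a non-negative vector $\mathbf u$ of weights on the four functions, let $|\mathbf u|$ be its total mass, and let

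$$
s(\mathbf u)=\sum_f u_f\,\mathbb P(f(X)=1).
$$

We seek probability vectors $\mathbf g_y$ such that

$$
s(\mathbf g_y)=p'_{1y}\quad\text{for every }y,\qquad\sum_yw_y\,\mathbf g_y=\mathbf a. \tag{5}
$$

Drawing the functions $h(\cdot,y)$ independently with laws $\mathbf g_y$ then gives a joint SCM in $\mathcal C$ that attains $\mathbf a$.

*Subtracting the constants.* Write each $p'_{1y}$ as a convex combination of two consecutive members of the list $0,m,M,1$. Denote the resulting weights on the four members by $\theta_y,\alpha_y,\beta_y,\varphi_y$. The two outer gaps in the list have length $m$, so

$$
\theta_y=(1-p'_{1y}/m)^+,\qquad\varphi_y=(1-p'_{0y}/m)^+ .
$$

Put $\alpha=\sum_yw_y\alpha_y$ and $\beta=\sum_yw_y\beta_y$. By hypothesis, the remainder

$$
\mathbf r=\mathbf a-\mathbb D_1^*\,\delta_0-\mathbb D_0^*\,\delta_1
$$

is non-negative. Since $|\mathbf a|=1$ and $s(\mathbf a)=\mathbb P(Z=1)=\sum_yw_yp'_{1y}$, we have

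$$
|\mathbf r|=\alpha+\beta,\qquad s(\mathbf r)=\alpha m+\beta M .
$$

*Splitting the remainder.* We claim that the convex set $K=\{\mathbf u:0\le\mathbf u\le\mathbf r,\ |\mathbf u|=\alpha\}$ contains a point with $s(\mathbf u)=\alpha m$. If $\alpha=0$, take $\mathbf u=0$. Otherwise, the point $\alpha\mathbf r/(\alpha+\beta)$ of $K$ has $s\ge\alpha m$. There is also a point of $K$ with $s\le\alpha m$:

- If $\mathbf r$ has mass at least $\alpha$ on the low functions, choose $\mathbf u\in K$ supported on them. Then $s(\mathbf u)\le\alpha m$.
- If not, $\mathbf r$ has mass greater than $\beta$ on the high functions. Choose $\mathbf u\in K$ with $\mathbf r-\mathbf u$ supported on them. Then $s(\mathbf u)\le s(\mathbf r)-\beta M=\alpha m$.

Since $s$ is linear, a convex combination of the two points proves the claim. For this $\mathbf u$ we also have $|\mathbf r-\mathbf u|=\beta$ and $s(\mathbf r-\mathbf u)=\beta M$.

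*Assembling the arms.* Set

$$
\mathbf g_y=\theta_y\,\delta_0+\frac{\alpha_y}{\alpha}\,\mathbf u+\frac{\beta_y}{\beta}\,(\mathbf r-\mathbf u)+\varphi_y\,\delta_1 .
$$

If a denominator is zero, then so are the corresponding numerator and vector, and that term is omitted. Each $\mathbf g_y$ is non-negative, has mass $\theta_y+\alpha_y+\beta_y+\varphi_y=1$, and satisfies $s(\mathbf g_y)=\alpha_ym+\beta_yM+\varphi_y=p'_{1y}$. Finally,

$$
\sum_yw_y\,\mathbf g_y=\mathbb D_1^*\,\delta_0+\mathbf r+\mathbb D_0^*\,\delta_1=\mathbf a,
$$

which proves (5). ∎

## References

[1] A. Balke and J. Pearl. Counterfactual probabilities: Computational methods, bounds and applications. In *Uncertainty in Artificial Intelligence*, pages 46–54, 1994.

[2] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2):265–272, 1953.

[3] A. P. Dawid, M. Musio and R. Murtas. The probability of causation. *Law, Probability and Risk*, 16(4):163–179, 2017.

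[4] L. Gresele, J. von Kügelgen, J. M. Kübler, E. Kirschbaum, B. Schölkopf and D. Janzing. Causal inference through the structural causal marginal problem. In *International Conference on Machine Learning*, PMLR 162, 2022. arXiv:2202.01300.

[5] S. Gutmann, J. H. B. Kemperman, J. A. Reeds and L. A. Shepp. Existence of probability measures with given marginals. *Annals of Probability*, 19(4):1781–1797, 1991.

[6] K. He, F. Sandomirskiy and O. Tamuz. Private private information. arXiv:2112.14356.

[7] M. Kuroki and Z. Cai. Stratified analysis of "probabilities of causation". arXiv:1206.6861.

[8] J. Pearl. *Causality: Models, Reasoning, and Inference*. Second edition, Cambridge University Press, 2009.

[9] N. Sani and A. A. Mastakouri. Tightening bounds on probabilities of causation by merging datasets. arXiv:2310.08406, 2023.

[10] N. Sani, A. A. Mastakouri and D. Janzing. Bounding probabilities of causation through the causal marginal problem. arXiv:2304.02023, 2023.

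[11] J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28:287–313, 2000.
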